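# Confining Potentials and the Limits of Eigenfunction Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study score matching over the eigenfunctions of a Langevin generator $\Delta-\nabla U\cdot\nabla$ on $\mathbb R^d$, truncated at frequency $\kappa$. Miyatake showed that operator-informed score matching (OISM) has polynomial time-integrated variance under heat flow on the torus, but is exponentially unstable under one-dimensional Ornstein–Uhlenbeck flow. We determine how much of the torus guarantee can be recovered on $\mathbb R^d$ by choosing $U$. Consider any confining potential with discrete spectrum and Hessian bounded below. We exhibit smooth data laws, arbitrarily close to equilibrium, whose integrated asymptotic variance is not $O(e^{\omega(\kappa)})$ for any nondecreasing $\omega$ with $\int^\infty\omega(\kappa)\kappa^{-2}\,d\kappa<\infty$. This criterion is sharp: every regular $\omega$ with a divergent integral is achieved by a strongly convex potential. Thus growth $\exp(\kappa/\log\kappa)$ is attainable, whereas $\exp(\kappa/(\log\kappa)^{1+\delta})$ is not. The proof uses finite speed of propagation and needs no formula for products of eigenfunctions.

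## 1 Introduction and Background

Suppose that data are drawn from an unknown law $\rho_0$ on $\mathbb R^d$ and then noised by the Langevin diffusion
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t,\qquad \mathscr L=\Delta-\nabla U\cdot\nabla .$$
The potential $U$ is chosen by the user. Write $\pi\propto e^{-U}$ for the invariant law, $P_t=e^{t\mathscr L}$ for the semigroup, and $\rho_t=r_t\pi$ for the law of $X_t$. Reversing the diffusion requires the score $-\nabla U+\nabla\log r_t$, in which only the second term is unknown.

Operator-informed score matching [SWRO] fits this term by $\nabla f$, where $f$ is a combination of eigenfunctions of $-\mathscr L$. We retain the eigenvalues in $(0,\kappa^2]$, call $\kappa$ the frequency cutoff, and write $N(\kappa)$ for the number of features. Our subject is the time-integrated asymptotic variance of the fitted score,
$$W(\kappa;\rho_0)=\int_0^T V_\kappa^{\rm OI}(t)\,dt .$$

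Miyatake [Miy] analyzed two generators, for data laws whose density with respect to $\pi$ is bounded above and below. For the Laplacian on the torus, he proved that $W=O(N(\kappa))=O(\kappa^d)$ and derived minimax rates. For the one-dimensional Ornstein–Uhlenbeck (OU) generator, he proved that $V^{\rm OI}_\kappa(t)$ grows exponentially in $\kappa^2$ along a subsequence when $t<(\log4)/4$. He traced the difference to the large coefficients in products of Hermite polynomials, and asked which generators keep the estimation error under control [Miy, Section 5].

One might hope that another potential has better-behaved eigenfunctions and carries the torus bound over to $\mathbb R^d$. We show that no potential with Hessian bounded below gives polynomial growth in $\kappa$, and we identify the growth rates that can be achieved.

### Main results

**Informal Theorem 1 (Instability for every potential).** Let $U\ge0$ have Hessian bounded below, and let $\mathscr L$ have discrete spectrum. Perturb $\pi$ by a fixed smooth bump of amplitude $\varepsilon$. For almost every $\varepsilon$, the resulting law satisfies
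$$\int_1^\infty\frac{\log^+\max_{k\le\kappa}W(k;\rho_0)}{\kappa^2}\,d\kappa=\infty .$$
If $U\asymp|x|^\alpha$ at infinity with $\alpha\ge2$, then $W\ge\exp(c\kappa^{\alpha/(\alpha-1)})$ along a subsequence.

**Informal Theorem 2 (Sharpness of the criterion).** Let $\omega$ be a regularly growing function with $\int_1^\infty\omega(\kappa)\kappa^{-2}d\kappa=\infty$. In every dimension, some strongly convex potential has $W(\kappa;\rho_0)=O(e^{\omega(\kappa)})$, uniformly over laws comparable to $\pi$.

We also record a finite-sample consequence. The safeguarded estimator that is minimax on the torus in [Miy] has at best a polylogarithmic worst-case rate for each potential covered by the first theorem.

**Eigenfunction score matching: remarks and related work.** Shen et al. [SWRO] introduced OISM and the $\pi$-relative form of the loss used here. Khoo, Oster, and Peng [KOP] expand each coordinate of the score in the eigenfunctions of a Langevin generator with a user-chosen potential. They bound the approximation error near equilibrium and leave the statistical error open. Koehler, Heckett, and Risteski [KHR] and Qin and Risteski [QR] relate the efficiency of score matching in a parametric model to isoperimetry and mixing. The closest result is the OU lower bound of [Miy], which relies on the Hermite product formula and Mehler's kernel.

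Four points clarify the scope of our lower bound.

- **The data law is fixed and simple.** It does not depend on the cutoff, it is proportional to $\pi$ outside the unit ball, and $\varepsilon$ can be arbitrarily small.
- **The obstruction is geometric.** We assume no convexity, symmetry, or product structure. The integral diverges because $\mathbb R^d$ has infinite diameter.
- **The bound is integrated in time.** This is the quantity controlled on the torus in [Miy, Proposition 4.3]. The OU theorem there holds at a fixed time and for every non-Gaussian law in its class, so neither lower bound contains the other.
- **The bound concerns score error.** We make no claim about the law generated by the learned reverse process.

**The logarithmic integral: remarks and related work.** Pollard [Pol] showed that Hermite expansions converge in Gaussian $L^p$ only for $p=2$. Bakry and Ledoux showed that an integral condition on an entropy–energy inequality forces finite diameter [BL; BGL, Chapter 7]. Results of this kind say that *some* functions have large high-order norms. We need this for the particular function fitted from one fixed law, after semigroup averaging.

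Our tools are classical. We use the wave-equation functional calculus of Cheeger, Gromov, and Taylor [CGT], repeated averaging as in Ingham [Ing], and propagation of smallness from measurable sets as in [AE]. The integral itself is familiar from quasi-analyticity [Koo]. The role of $\int^\infty dx/U'$ in our construction is known from the theory of ultracontractivity [KKR].

Section 2 defines the estimator and its variance. Section 3 states the lower bounds and explains their mechanism. Section 4 gives the matching potentials, and Section 5 lists open questions. The appendices contain the remaining proofs.

## 2 Score matching along Langevin diffusions

**Assumptions.** Fix $d\ge1$, $T\in(0,\infty]$, and $0<m<1<M$. We call $U\in C^\infty(\mathbb R^d)$ *admissible* if

- $U\ge0$ and $Z:=\int e^{-U}dx<\infty$;
- $\nabla^2U\succeq-KI$ for some $K\ge0$;
- $\mathscr L$ has discrete spectrum in $L^2(\pi)$.

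Examples include nonnegative strongly convex potentials and the potential $(|x|^2-1)^2$. Let $\mathcal D(m,M)$ be the set of laws $r_0\pi$ with $m\le r_0\le M$. The same bounds then hold for $r_t=P_tr_0$.

Unlabelled norms and inner products are those of $L^2(\pi)$. Put $\mathcal E(f,g)=\int\nabla f\cdot\nabla g\,d\pi$ and $\mathcal E(f)=\mathcal E(f,f)$. Let $(\phi_j)$ be a real orthonormal eigenbasis of $-\mathscr L$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Define
$$\mathcal U_\kappa=\operatorname{span}\{\phi_j:0<\lambda_j\le\kappa^2\},\qquad N(\kappa)=\dim\mathcal U_\kappa,$$
and let $\Pi_\kappa$ be the orthogonal projection onto $\mathcal U_\kappa$.

### 2.1 The estimator

Set $\ell_f=\frac12|\nabla f|^2+\mathscr Lf$. Given independent observations $X_0^{(1)},\dots,X_0^{(n)}$ from $\rho_0$, OISM minimizes
$$\frac1n\sum_{i=1}^nP_t\ell_f(X_0^{(i)})$$
over $f\in\mathcal U_\kappa$. Call the minimizer $\widehat f_{t,\kappa}$. Its population counterpart $f^\star_{t,\kappa}$ solves
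$$\int\nabla f^\star_{t,\kappa}\cdot\nabla v\;r_t\,d\pi=\mathcal E(r_t,v)\qquad\text{for all }v\in\mathcal U_\kappa.\tag{2.1}$$
Thus $\nabla f^\star_{t,\kappa}$ is the $L^2(\rho_t)$-projection of $\nabla\log r_t$ onto $\nabla\mathcal U_\kappa$.

### 2.2 Asymptotic variance

Choose a basis $v_1,\dots,v_{N(\kappa)}$ of $\mathcal U_\kappa$ whose gradients are orthonormal in $L^2(\rho_t)$. By the central limit calculation in [Miy, Appendix A.1], the limit law of $n\|\nabla\widehat f_{t,\kappa}-\nabla f^\star_{t,\kappa}\|^2_{L^2(\rho_t)}$ has mean
$$V^{\rm OI}_\kappa(t)=\sum_i\big\|P_t\big(\mathscr Lv_i+\nabla v_i\cdot\nabla f^\star_{t,\kappa}\big)\big\|^2_{L^2(\rho_0)}.\tag{2.2}$$
This is a squared Hilbert–Schmidt norm, so it does not depend on the basis. For $d=1$, $U=x^2/2$, and an integer $\kappa^2=N\ge2$, it is the quantity $V_N^{\rm OI}(t)$ of [Miy]. We write
$$W(\kappa;\rho_0)=\int_0^TV^{\rm OI}_\kappa(t)\,dt,\qquad W^*(\kappa;\rho_0)=\max_{k\le\kappa}W(k;\rho_0).$$

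**Lemma 2.1 (Basic bounds).** *Let $U$ be admissible and $\rho_0\in\mathcal D(m,M)$. Then $\int_0^T\mathcal E(f^\star_{t,\kappa})\,dt\le M/(2m^2)$, and*
$$W(\kappa;\rho_0)\le\frac{2M}m\sum_{j=1}^{N(\kappa)}\Big(\frac12+\frac1{\lambda_j}\int_0^T\|\nabla\phi_j\cdot\nabla f^\star_{t,\kappa}\|^2dt\Big)<\infty.\tag{2.3}$$

The proof is in Appendix A.2. Direct score matching uses $\ell_f(X_t^{(i)})$ in place of $P_t\ell_f(X_0^{(i)})$. Its variance dominates (2.2) by Jensen's inequality, so our variance lower bounds apply to it as well.

## 3 Instability of eigenfunction approximation on Euclidean space

Throughout this section $U$ is admissible. Let $b(x)=\exp(-1/(1-|x|^2))$ for $|x|<1$, and $b(x)=0$ otherwise. We use the data laws
$$d\rho^\varepsilon=\frac{1+\varepsilon b}{1+\varepsilon\int b\,d\pi}\,d\pi,\qquad 0<\varepsilon<1.$$
All of them lie in $\mathcal D(\frac12,2)$, and they lie in $\mathcal D(m,M)$ when $\varepsilon$ is small.

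### 3.1 Integrated variance

**Theorem 3.1 (Divergence of the logarithmic integral).** *For Lebesgue-almost every $\varepsilon\in(0,1)$,*
$$\int_1^\infty\frac{\log^+W^*(\kappa;\rho^\varepsilon)}{\kappa^2}\,d\kappa=\infty.$$
*For each such $\varepsilon$ and every nondecreasing $\omega\ge0$ with $\int_1^\infty\omega(\kappa)\kappa^{-2}d\kappa<\infty$,*
$$\limsup_{\kappa\to\infty}e^{-\omega(\kappa)}\,W(\kappa;\rho^\varepsilon)=\infty.$$

If $N(\kappa)$ grows polynomially, as it does for strongly convex $U$, it follows that $W$ is not bounded by any power of the number of features. Potentials of power growth satisfy a stronger bound.

**Theorem 3.2 (Potentials of power growth).** *Suppose that $U(x)\asymp|x|^\alpha$ as $|x|\to\infty$, where either $\alpha\ge2$, or $\alpha>1$ and $U$ is convex. There is $c>0$ such that, for all large $\kappa$,*
$$\sup_{0<\varepsilon<1}W^*(\kappa;\rho^\varepsilon)\ge\exp\big(c\kappa^{\alpha/(\alpha-1)}\big).$$
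*Moreover, $\limsup_{\kappa\to\infty}\kappa^{-\alpha/(\alpha-1)}\log W(\kappa;\rho^\varepsilon)>0$ for almost every $\varepsilon$.*

### 3.2 Mechanism behind the variance growth

Truncating the expansion of $b$ leaves a remainder that oscillates at frequency about $\kappa$. Such an oscillation spreads through the region where $|\nabla U|\lesssim\kappa$, and its amplitude grows like $e^{U/2}$. This is harmless in $L^2(\pi)$, but the variance involves fourth powers.

Suppose that $U$ rises from $H$ to $2H$ over a distance $\eta$. The variance should then be exponential in $H$ once $\kappa\approx H/\eta$. This contributes about $H/\kappa\approx\eta$ to the logarithmic integral, and the distances $\eta$ for successive doublings sum to infinity.

To make this precise, define for large $H$
$$R=R(H)=\min\{|x|:U(x)\ge H\},\qquad \eta=\eta(H)=\min\{R(2H)-R(H),\,R(H)\},$$
$$\kappa_H=1+H/\eta+KR.$$
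Choose $x_H$ with $|x_H|=R$ and $U(x_H)=H$. We call the level $H$ *wide* if $\eta\ge H^{-1/4}$.

**Proposition 3.3 (Variance at one level).** *For each $\beta\in(0,1)$ there are $A\ge11$ and $H_0$ such that, for every wide level $H\ge H_0$, the set*
$$E=\{\varepsilon\in(0,1):W^*(A\kappa_H;\rho^\varepsilon)\le e^{H/2}\}$$
*has Lebesgue measure less than $\beta$.*

The proof consists of four lemmas. In them, $\beta$ and $A\ge11$ are fixed and $H$ is a sufficiently large wide level. Constants $c,C$ and terms $o(H)$ may depend on $U,d,T,\beta,A$. Put
$$\kappa=A\kappa_H,\qquad q=\kappa/11,\qquad g(x)=e^{H/2}\,b\big(H^2(x-x_H)\big),\qquad D=R-1-H^{-2}.$$
The number $D$ is the distance between the supports of $b$ and $g$. Appendix B.1 shows that
$$R\le CH,\qquad\kappa_H\le2H^{5/4},\qquad|\nabla U|\le5H^{5/4}\ \text{ on }B(x_H,\eta/2).\tag{3.1}$$
In particular, $|U-H|\le1$ on $B(x_H,2H^{-2})$, and $\mathcal E(g)\le H^C$.

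Let $f^\varepsilon_{t,k}$ be the population fit for $\rho^\varepsilon$ at cutoff $k$. Equation (2.1) becomes
$$\int(1+\varepsilon P_tb)\,\nabla f^\varepsilon_{t,k}\cdot\nabla v\,d\pi=\varepsilon\,\mathcal E(P_tb,v),\qquad v\in\mathcal U_k.\tag{3.2}$$

**Lemma 3.4 (Variance controls the fit near $x_H$).** *For $0<t\le2H^{-5}$, $k\le\kappa$, and data law $\rho^\varepsilon$,*
$$|\mathcal E(f^\varepsilon_{t,k},g)|\le H^Ce^{-H/4}\big(1+V_k^{\rm OI}(t)^{1/4}\big).$$

*Proof.* Write $f=f^\varepsilon_{t,k}$ and $V=V^{\rm OI}_k(t)$, and assume $f\ne0$. Taking $v=f$ in (3.2) gives $\mathcal E(f)\le\mathcal E(b)$. Taking $v_1$ proportional to $f$ in (2.2) gives
$$\|P_t(\mathscr Lf+|\nabla f|^2)\|^2\le4V\mathcal E(b).$$
Since $\|\mathscr Lf\|\le\kappa\,\mathcal E(f)^{1/2}$, it follows that $\|P_t|\nabla f|^2\|\le C(V^{1/2}+\kappa)$.

Let $\mathcal B=B(x_H,H^{-2})$ and $\mathcal B'=B(x_H,2H^{-2})$, and start the diffusion in $\mathcal B$. Up to time $t$ or its exit from $\mathcal B'$, the drift moves it by at most $10H^{-15/4}$. The Brownian displacement is of order $H^{-5/2}$. Both are $o(H^{-2})$, so $P_t1_{\mathcal B'}\ge\frac12$ on $\mathcal B$. By symmetry of $P_t$,
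$$\int_{\mathcal B}|\nabla f|^2d\pi\le2\big\langle P_t|\nabla f|^2,1_{\mathcal B'}\big\rangle\le C\pi(\mathcal B')^{1/2}(V^{1/2}+\kappa)\le Ce^{-H/2}(V^{1/2}+\kappa).$$
The function $g$ vanishes outside $\mathcal B$, so Cauchy–Schwarz finishes the proof. ∎

The fit depends nonlinearly on $\varepsilon$. The next lemma removes this nonlinearity by analytic continuation.

**Lemma 3.5 (Linearization).** *There is $\theta\in(0,1)$, depending only on $\beta$, such that if $E$ has measure at least $\beta$, then*
$$\sup_{k\le\kappa}|\mathcal E(\Pi_kb,g)|\le e^{-\theta H}.\tag{3.3}$$

We refute (3.3) by estimating the resolvent pairing
$$\mathcal G=\big\langle b,(q^2-\mathscr L)^{-1}g\big\rangle$$
in two ways.

**Lemma 3.6 (Upper bound from wave propagation).** *If (3.3) holds, then $\mathcal G\le\exp(-qD-\theta H/2+o(H))$.*

**Lemma 3.7 (Lower bound from diffusion paths).** *One always has $\mathcal G\ge\exp(-qD-88H/A-o(H))$.*

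These three lemmas are proved in Appendices B.2–B.4. The term $qD$ can be much larger than $H$, so it is essential that it has the same coefficient in both bounds.

*Proof of Proposition 3.3.* Take $A=200/\theta$. If $E$ had measure at least $\beta$, Lemmas 3.5–3.7 would give $\theta H/2\le0.44\,\theta H+o(H)$. This fails for large $H$. ∎

Appendix B.5 deduces Theorems 3.1 and 3.2 from the proposition.

### 3.3 A finite-sample consequence

The estimator in [Miy, Theorem 4.1] is set to zero unless the empirical Gram matrix at time zero is well conditioned. In our notation, the conditioning event is
$$\mathcal C_\kappa=\Big\{\frac1n\sum_{i=1}^n|\nabla v(X_0^{(i)})|^2\ge\frac m2\,\mathcal E(v)\ \text{ for all }v\in\mathcal U_\kappa\Big\}.$$
Let $\widetilde f_{t,\kappa}$ equal $\widehat f_{t,\kappa}$ on $\mathcal C_\kappa$ and zero elsewhere.

Fix an integer $s\ge1$ and $L>0$. Let $\mathcal P_s$ consist of the laws in $\mathcal D(m,M)$ for which $r_0-1$ is smooth, vanishes outside the unit ball, and has all partial derivatives of order $s$ bounded by $L$.

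**Theorem 3.8 (Logarithmic rates).** *There is $c>0$ such that, for infinitely many $n$,*
$$\inf_{\kappa>0}\sup_{\rho_0\in\mathcal P_s}\mathbb E\int_0^T\|\nabla\widetilde f_{t,\kappa}-\nabla\log r_t\|^2_{L^2(\rho_t)}\,dt\ge\frac c{(\log n)^{2s}(\log\log n)^{4s}}.$$

The corresponding rate on the torus is $n^{-2s/(2s+d)}$. The proof, in Appendix B.6, uses the event $\mathcal C_\kappa$ and does not cover other forms of regularization.

## 4 Potentials attaining the threshold

Call $\omega:[1,\infty)\to(0,\infty)$ a *regular gauge* if, for some $a\in(0,1)$, the function $\omega(\kappa)/\kappa^a$ is nondecreasing and $\omega(\kappa)/\kappa^{2-a}$ is nonincreasing. Examples are $\kappa^p$ with $0<p<2$ and, after a change on a bounded interval, $\kappa/(\log\kappa)^p$.

**Theorem 4.1 (Matching construction).** *Let $\omega$ be a regular gauge with $\int_1^\infty\omega(\kappa)\kappa^{-2}d\kappa=\infty$. There is a strongly convex admissible potential on $\mathbb R^d$ such that, for all $m,M$ and some $C=C(U,\omega,m,M)$,*
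$$\sup_{\rho_0\in\mathcal D(m,M)}W(\kappa;\rho_0)\le Ce^{\omega(\kappa)},\qquad\kappa\ge1.\tag{4.1}$$

Combining this with Theorem 3.1 for small $\varepsilon$ gives the characterization.

**Corollary 4.2 (Attainable growth rates).** *Let $\omega$ be a regular gauge. Some admissible potential on $\mathbb R^d$ satisfies (4.1) if and only if*
$$\int_1^\infty\frac{\omega(\kappa)}{\kappa^2}\,d\kappa=\infty.$$

We construct the potential by prescribing the point at which its slope reaches $k$. Since $\omega(2k)\asymp\omega(k)$, there is a smooth, positive, even function $h$ on $\mathbb R$ with $h(k)\asymp\omega(k)/k^2$ for $k\ge1$. This function is bounded. For a small $\gamma>0$, set
$$\zeta(k)=\gamma\int_0^kh,\qquad U_1(x)=\int_0^x\zeta^{-1},\qquad U(x)=\sum_{i=1}^dU_1(x_i),\tag{4.2}$$
where $\zeta^{-1}$ is the inverse function.

Divergence of the logarithmic integral says exactly that $\zeta$ maps onto $\mathbb R$, so that $U_1$ is defined on the whole line. The function $U_1$ is smooth and even. It is strongly convex because $U_1''(\zeta(k))=1/(\gamma h(k))$.

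**Lemma 4.3 (Uniform eigenfunction bounds).** *Let $\kappa\ge1$, and let $\phi$ be a normalized eigenfunction for the one-dimensional potential $U_1$ with eigenvalue $\lambda\le\kappa^2$. Then*
$$\|\phi\|_\infty\le\sqrt2\,e^{C_0\gamma\omega(\kappa)},\qquad\|\phi'\|_\infty\le C_\gamma\kappa^2\|\phi\|_\infty,$$
*where $C_0$ does not depend on $\gamma$ or $\kappa$.*

Appendix C proves the lemma and Theorem 4.1.

*Remark 4.4.* For $\alpha>2$, the gauge $\omega(\kappa)=\kappa^{\alpha/(\alpha-1)}$ gives $\zeta(k)\asymp k^{1/(\alpha-1)}$, and hence $U\asymp|x|^\alpha$. The exponent in Theorem 3.2 is therefore optimal in this range. The gauge $\kappa/\log\kappa$ gives $\zeta(k)\asymp\log\log k$, which corresponds to a doubly exponential potential.

## 5 Discussion and open questions

A stiffer potential lowers the logarithm of the variance from order $\kappa^2$ to slightly below $\kappa$, and it cannot do better. Within the admissible class, a polynomial variance bound therefore requires a change in the features or in the fitting procedure.

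Three questions remain. First, we use the Hessian bound to control the cost of diffusion paths, and we do not know whether a rapidly oscillating potential can evade Theorem 3.1. Second, our proof uses times that tend to zero as the cutoff grows, so a rapidly growing potential might still be stable at each fixed positive time. Third, we do not know whether Theorem 3.1 holds for every nonstationary law that is proportional to $\pi$ outside a compact set.

## Appendix A Supporting derivations

### A.1 Standard facts

For admissible $U$, the diffusion does not explode, and $\mathscr L$ is essentially self-adjoint on $C_c^\infty$ [BGL, §3.2]. We also use the following facts.

**(F1)** If a symmetric Markov semigroup is compact on $L^2$, its eigenfunctions lie in $L^p$ for all $1<p<\infty$ [Dav, §1.6].

**(F2)** If $\nabla^2U\succeq-KI$, then $|\nabla P_1f|^2\le C_KP_1(f^2)$ [BGL, §4.7].

**(F3)** A spectral gap implies that $\int e^{c|x|}d\pi<\infty$ for some $c>0$ [BGL, §4.4].

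**(F4)** For $v,w\in C_c^\infty$, one has $\langle\cos(\tau\sqrt{-\mathscr L})v,w\rangle=0$ whenever $|\tau|\le\operatorname{dist}(\operatorname{supp}v,\operatorname{supp}w)$. This is unit speed of propagation for $\partial_\tau^2-\mathscr L$, a wave operator with smooth coefficients and principal part $\partial_\tau^2-\Delta$; compare [CGT].

**(F5)** If $\nabla^2U\succeq cI$ with $c>0$, the spectrum is discrete and each $\lambda_j$ is at least the corresponding eigenvalue for $c|x|^2/2$ [Mil, Theorem 1.1]. Hence $N(\kappa)\le C\kappa^{2d}$ for $\kappa\ge1$.

### A.2 Proof of Lemma 2.1

Write $f^\star=f^\star_{t,\kappa}$. Taking $v=f^\star$ in (2.1) gives $\mathcal E(f^\star)\le\mathcal E(r_t)/m^2$. Since $\int_0^\infty\mathcal E(r_t)\,dt\le\|r_0\|^2/2\le M/2$, the first claim follows.

The functions $\phi_j/\sqrt{\lambda_j}$ are $\mathcal E$-orthonormal. Comparing Hilbert–Schmidt norms by means of $r_t\ge m$ and $r_0\le M$, we obtain
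$$V^{\rm OI}_\kappa(t)\le\frac Mm\sum_j\frac{\|P_t(\mathscr L\phi_j+\nabla\phi_j\cdot\nabla f^\star)\|^2}{\lambda_j}\le\frac{2M}m\sum_j\Big(\lambda_je^{-2\lambda_jt}+\frac{\|\nabla\phi_j\cdot\nabla f^\star\|^2}{\lambda_j}\Big).$$
Integration in $t$ gives the first inequality in (2.3).

By (F1) and (F2), each $|\nabla\phi_j|$ lies in $L^4(\pi)$. Norms on $\mathcal U_\kappa$ are equivalent, so $\|\nabla\phi_j\cdot\nabla f^\star\|^2\le C_\kappa\mathcal E(f^\star)$. The bound is therefore finite. This also verifies the moment condition for the central limit theorem in Section 2.2. ∎

### A.3 Propagation of smallness

**Lemma A.1.** *For $\beta\in(0,1)$ there are $\theta_0\in(0,\frac12)$ and $C_\beta$ with the following property. Let $\Phi$ be holomorphic near the disc $|z|\le5/2$ and bounded by $1$ on it. If $|\Phi|\le\delta<1$ on a set $E\subset[0,1]$ of measure at least $\beta$, then $|\Phi'(0)|\le C_\beta\delta^{\theta_0}$.*

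*Proof.* We may assume that $E$ is closed. For an integer $p\ge1$ and $0\le i\le p$, let $z_i$ be the least point of $E$ for which $E\cap[0,z_i]$ has measure $i\beta/p$. Then $|z_i-z_j|\ge|i-j|\beta/p$.

On $|z|\le1/4$, the Lagrange interpolant of $\Phi$ at these points has modulus at most
$$\delta\Big(\frac{5p}{4\beta}\Big)^p\sum_{i=0}^p\frac1{i!\,(p-i)!}\le\delta\,(7/\beta)^p.$$
Hermite's remainder formula on the circle of radius $5/2$ bounds the interpolation error there by $\frac{10}9(5/6)^{p+1}\le(5/6)^p$.

Choose $p=\lceil\log(1/\delta)/(2\log(7/\beta))\rceil$ and apply Cauchy's estimate. This proves the claim with $\theta_0=\log(6/5)/(2\log(7/\beta))$. ∎

## Appendix B Proofs of the lower bounds

### B.1 Geometry of the levels

The potential is continuous and unbounded, so $R(H)$ is finite, strictly increasing for large $H$, and tends to infinity. On the shell $R-1<|x|<R$ we have $U<H$. Fact (F3) therefore gives $e^{c(R-1)-H}\le C$, that is, $R\le CH$.

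On $B(0,R+\eta)$ we have $0\le U\le2H$. Take $x$ in this ball and $0<h\le R+\eta-|x|$. Moving a distance $h$ in the direction of $\nabla U(x)$ and using the Hessian bound gives
$$2H\ge h|\nabla U(x)|-Kh^2/2.$$
Choose $h=\min\{R+\eta-|x|,\,2\sqrt{H/K}\}$, where the second entry is infinite if $K=0$. Then
$$|\nabla U(x)|\le\frac{2H}{R+\eta-|x|}+2\sqrt{KH}.\tag{B.1}$$
For large wide levels, these bounds imply (3.1).

Finally, put $H_j=2^j$ and $\eta_j=\eta(H_j)$ for large $j$. The increments $R(H_{j+1})-R(H_j)$ have infinite sum, so
$$\sum_j\min\{\eta_j,1\}=\infty.\tag{B.2}$$

### B.2 Proof of Lemma 3.5

Define an operator $\Gamma_{t,k}$ on $\mathcal U_k$ by
$$\mathcal E(\Gamma_{t,k}v,w)=\int P_tb\;\nabla v\cdot\nabla w\,d\pi.$$
It is self-adjoint for $\mathcal E$, with norm at most $\|b\|_\infty=1/e$. By (3.2), $f^\varepsilon_{t,k}$ is the value at $z=\varepsilon$ of
$$f^z_{t,k}=z(I+z\Gamma_{t,k})^{-1}\Pi_kP_tb.$$
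This function is holomorphic for $|z|<e$. Its energy norm is at most $C\mathcal E(b)^{1/2}$ for $|z|\le5/2$.

Fix $k\le\kappa$ and put $t_0=H^{-5}$. Define
$$\Phi(z)=\frac1{t_0}\int_{t_0}^{2t_0}\Big[e^{tk^2}\mathcal E(f^z_{t,k},g)-\int_0^k2tu\,e^{tu^2}\mathcal E(f^z_{t,u},g)\,du\Big]dt.$$
The weights undo the action of $P_t$, because for $\lambda\le k^2$,
$$e^{tk^2}-\int_{\sqrt\lambda}^k2tu\,e^{tu^2}du=e^{t\lambda}.$$
Expanding in eigenfunctions therefore gives $\Phi'(0)=\mathcal E(\Pi_kb,g)$.

For large $H$ we have $2t_0\le T$ and, by (3.1), $2t_0\kappa^2\le1$. Hence $e^{tk^2}\le e$ and $2tu\,e^{tu^2}\le2e/\kappa$. In particular, $|\Phi|\le H^C$ on $|z|\le5/2$.

For $\varepsilon\in E$ and $u\le\kappa$, Jensen's inequality gives
$$\frac1{t_0}\int_{t_0}^{2t_0}V_u^{\rm OI}(t)^{1/4}dt\le\big(H^5e^{H/2}\big)^{1/4}.$$
Lemma 3.4 then yields $|\Phi(\varepsilon)|\le H^Ce^{-H/8}$ on $E$. Applying Lemma A.1 to $H^{-C}\Phi$, we obtain
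$$|\Phi'(0)|\le C_\beta H^Ce^{-\theta_0H/8},$$
uniformly in $k\le\kappa$. Thus (3.3) holds with $\theta=\theta_0/9$ when $H$ is large. ∎

### B.3 Proof of Lemma 3.6

Consider the real signed measure
$$\mu=\sum_{j\ge1}\lambda_j\langle b,\phi_j\rangle\langle g,\phi_j\rangle\,\delta_{\sqrt{\lambda_j}}.$$
Its total variation is at most $\mathcal E(b)^{1/2}\mathcal E(g)^{1/2}\le H^C$. Hypothesis (3.3) says that $|\mu((0,k])|\le e^{-\theta H}$ for $k\le\kappa$. Fact (F4), applied to $-\mathscr Lb$ and $g$, gives
$$\int\cos(\tau k)\,d\mu(k)=0\qquad\text{for }0\le\tau\le D.$$
Since $\langle b,g\rangle=0$, it follows that for every $S\in[0,D]$,
$$-q^3\mathcal G=\int\frac{q\,d\mu(k)}{q^2+k^2}=\int_S^\infty e^{-q\tau}\int\cos(\tau k)\,d\mu(k)\,d\tau=\operatorname{Re}\int\frac{e^{-(q-ik)S}}{q-ik}\,d\mu(k).\tag{B.3}$$

We average over $S$ to suppress the frequencies above $\kappa$. Let $p=\lfloor\theta H/2\rfloor$, and take
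$$S=D-(\xi_1+\dots+\xi_p)/q,$$
where the $\xi_i$ are independent and uniform on $[0,1]$. We have $q\ge\kappa_H\ge H/R$ and $D\ge R/2$. Hence $qD\ge p$, and $S\in[0,D]$.

Define
$$\chi(k)=\frac{e^{qD}\,\mathbb E\,e^{-(q-ik)S}}{q-ik}=\frac{e^{ikD}}{q-ik}\Big(\frac{e^{1-ik/q}-1}{1-ik/q}\Big)^p.$$
In the first expression, use $q\ge1$, $0\le S\le R$, and $\mathbb E\,e^{q(D-S)}=(e-1)^p$. This gives
$$|\chi|\le2^p,\qquad|\chi'|\le(R+1)2^p.$$
For $k\ge\kappa=11q$, the second expression gives $|\chi(k)|\le((e+1)/11)^p\le e^{-p}$.

Integration by parts bounds the low frequencies:
$$\Big|\int_{(0,\kappa]}\chi\,d\mu\Big|=\Big|\chi(\kappa)\mu((0,\kappa])-\int_0^\kappa\chi'(k)\,\mu((0,k])\,dk\Big|\le H^C2^pe^{-\theta H}.$$
The high frequencies contribute at most $H^Ce^{-p}$. Averaging (B.3) therefore gives $\mathcal G\le H^Ce^{-qD-\theta H/2}$. ∎

### B.4 Proof of Lemma 3.7

Let $Y_u=x+\sqrt2B_u$ and $Q=\frac14|\nabla U|^2-\frac12\Delta U$. Girsanov's theorem and Itô's formula give
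$$\mathcal G=\frac1Z\int_0^\infty e^{-q^2\tau}\int b(x)e^{-U(x)/2}\;\mathbb E_x\Big[g(Y_\tau)e^{-U(Y_\tau)/2}e^{-\int_0^\tau Q(Y_u)du}\Big]dx\,d\tau.\tag{B.4}$$
The integrand is nonnegative. We condition on $Y_\tau=y$ and keep only some endpoints, times, and paths.

*Endpoints and times.* Put $\sigma=H^{-1/2}$ and $\tau_0=(D+4\sigma)/(2q)$. Restrict to
$$x\in B\big((1-2\sigma)x_H/R,\ \sigma\big),\qquad y\in B\big(x_H,\tfrac12H^{-2}\big),\qquad\tau\in[\tau_0,\tau_0+q^{-2}].$$
This set has volume at least $H^{-C}$. On it, for large $H$,
$$|x-y|\le D+4\sigma,\qquad\tau\le R/q,\qquad b(x)e^{-U(x)/2}\ge ce^{-\sqrt H},\qquad g(y)e^{-U(y)/2}\ge c.$$
The transition density of $Y$ is at least $H^{-C}e^{-|x-y|^2/(4\tau)}$. Since $q\sigma\le CH^{3/4}$,
$$q^2\tau+\frac{|x-y|^2}{4\tau}\le q(D+4\sigma)+1=qD+o(H).$$

*Paths.* Keep the bridges satisfying
$$|Y_{v\tau}-(1-v)x-vy|\le\eta/4\qquad\text{for all }v\in[0,1].$$
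By the classical small-ball estimate, a standard $d$-dimensional Brownian bridge stays in a ball of radius $a$ with probability at least $ce^{-C/a^2}$, for every $a>0$. Our event thus has probability at least $ce^{-C\tau/\eta^2}$. This is $e^{-o(H)}$, because $q\ge H/\eta$ gives
$$\frac\tau{\eta^2}\le\frac R{q\eta^2}\le\frac R{H\eta}\le CH^{1/4}.$$

*Cost along these paths.* On this event, $|Y_{v\tau}|\le(1-v)+v(R+H^{-2})+\eta/4$. Consequently,
$$R+\eta-|Y_{v\tau}|\ge\tfrac12\big((1-v)R+\eta\big).$$
By (B.1) and $\Delta U\ge-Kd$, for large $H$ we have
$$Q(z)\le\frac{2H^2}{(R+\eta-|z|)^2}+3KH\qquad\text{for }|z|<R+\eta.$$
It follows that
$$\int_0^\tau Q(Y_u)\,du\le\frac Rq\Big(\frac{8H^2}{R\eta}+3KH\Big)\le\frac{8H\kappa_H}q=\frac{88H}A.$$
Inserting these estimates into (B.4) proves the lemma. ∎

### B.5 Summation over levels

*Proof of Theorem 3.1.* Let $J(\varepsilon)$ be the integral in the theorem. If the first claim fails, then $J$ is bounded on a set $F\subset(0,1)$ of measure $2\beta>0$. Take $A$ and $H_0$ from Proposition 3.3. Let $\mathcal J$ be the set of $j$ for which $H_j=2^j$ is wide and at least $H_0$.

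Since $R\le CH$, we have $H_j/\kappa_{H_j}\ge c\min\{\eta_j,1\}$. Levels that are not wide contribute at most $\sum_j2^{-j/4}<\infty$ to (B.2). Hence
$$\sum_{j\in\mathcal J}H_j/\kappa_{H_j}=\infty.$$
For $j\in\mathcal J$, the set
$$F_j=\{\varepsilon\in F:W^*(A\kappa_{H_j};\rho^\varepsilon)>e^{H_j/2}\}$$
has measure at least $\beta$. A sum of distinct powers of two is at most twice its largest term, and $W^*$ is nondecreasing. Therefore
$$\sum_{j\in\mathcal J}H_j\,1\{\varepsilon\in F_j,\ A\kappa_{H_j}\le\kappa\}\le4\log^+W^*(\kappa;\rho^\varepsilon).$$
Integrating against $\kappa^{-2}d\kappa\,d\varepsilon$ over $[1,\infty)\times F$ gives
$$4\int_FJ(\varepsilon)\,d\varepsilon\ge\frac\beta A\sum_{j\in\mathcal J}\frac{H_j}{\kappa_{H_j}}=\infty,$$
a contradiction.

For the second claim, suppose that $W=O(e^\omega)$ with $\omega$ nondecreasing. Since $W$ is finite at every cutoff, $W^*=O(e^\omega)$ as well. Convergence of the integral of $\omega$ would then make $J(\varepsilon)$ finite. ∎

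*Proof of Theorem 3.2.* Here $R(H)\asymp H^{1/\alpha}$, so there is an integer $l$ with $R(2^lH)\ge2R(H)$ for all large $H$. One of the levels $H'=2^iH$ with $0\le i<l$ then satisfies $\eta(H')\ge R(H)/l$. This level is wide, and
$$\kappa_{H'}\le C\big(H^{1-1/\alpha}+KH^{1/\alpha}\big)\le C'H^{1-1/\alpha}.$$
In the last step, either $\alpha\ge2$, or $U$ is convex and we take $K=0$.

Given $\beta$ and a large $\kappa$, choose $H$ so that $AC'H^{1-1/\alpha}=\kappa$. Proposition 3.3 shows that
$$\big\{\varepsilon:W^*(\kappa;\rho^\varepsilon)\le\exp(c_\beta\kappa^{\alpha/(\alpha-1)})\big\}$$
has measure less than $\beta$, for some $c_\beta>0$ independent of $\kappa$. This proves the first claim.

If the limit superior in the second claim is nonpositive, then $\varepsilon$ belongs to the displayed set for all large integers $\kappa$. By Fatou's lemma, such $\varepsilon$ form a set of measure at most $\beta$. Since $\beta$ is arbitrary, this set is null. ∎

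### B.6 Proof of Theorem 3.8

By (B.2), $\eta_j\ge j^{-2}$ for infinitely many $j$. For such a large $j$, put
$$H=2^j,\qquad n=\lfloor e^{H/2}\rfloor,\qquad G=5Hj^2\asymp\log n\,(\log\log n)^2.$$
By (B.1), $|\nabla U|\le G$ on $B(x_H,1/G)$, and hence $|U-H|\le1$ there. We divide the cutoffs at $C_1G$, where $C_1$ is a large constant.

*Large cutoffs.* Let $\kappa\ge C_1G$ and $v(x)=b(G(x-x_H))$. Scaling gives $\|\mathscr Lv\|^2\le CG^2\mathcal E(v)$. For $C_1$ large enough, it follows that
$$\mathcal E(v-\Pi_\kappa v)\le\kappa^{-2}\|\mathscr Lv\|^2\le\frac m{16M}\mathcal E(v),\qquad\mathcal E(\Pi_\kappa v)\ge\frac12\mathcal E(v).$$
With probability at least $1-Cne^{-H}=1-o(1)$, no observation lies in the support of $v$. If this happens and $\mathcal C_\kappa$ holds, then
$$\frac1n\sum_i|\nabla(v-\Pi_\kappa v)(X_0^{(i)})|^2=\frac1n\sum_i|\nabla\Pi_\kappa v(X_0^{(i)})|^2\ge\frac m4\mathcal E(v).$$
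The left side has mean at most $m\,\mathcal E(v)/16$. Markov's inequality gives $\mathbb P(\mathcal C_\kappa)\le\frac14+o(1)$. For any fixed $\rho_0\ne\pi$ in $\mathcal P_s$, the risk is therefore at least
$$\frac12\int_0^T\|\nabla\log r_t\|^2_{L^2(\rho_t)}dt,$$
which is a positive constant.

*Small cutoffs.* Let $\kappa\le C_1G$, and put $\xi=C_2G$ for a large constant $C_2$. Set $\psi=(\cos(\xi x_1)-c_\xi)\,b$, where $c_\xi\in[-1,1]$ is chosen so that $\int\psi\,d\pi=0$. With $\delta=c\xi^{-s}$ and $c$ small, the density $r_0=1+\delta\psi$ defines a law in $\mathcal P_s$.

For large $\xi$ we have $\|\psi\|\le1$, $\mathcal E(\psi)\ge c\xi^2$, and $\|\mathscr L\psi\|\le C\xi^2$. The spectral theorem gives $\mathcal E(P_t\psi)\ge\mathcal E(\psi)-2t\|\mathscr L\psi\|^2$. Thus, for $t\le c_1\xi^{-2}$,
$$\|\nabla\log r_t\|^2_{L^2(\rho_t)}\ge\delta^2\mathcal E(P_t\psi)/M\ge c_2\delta^2\xi^2.$$
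On the other hand, (2.1) gives
$$\|\nabla f^\star_{t,\kappa}\|_{L^2(\rho_t)}^2=\delta\,\mathcal E(P_t\psi,f^\star_{t,\kappa})\le\delta\kappa\,\mathcal E(f^\star_{t,\kappa})^{1/2},$$
so this squared norm is at most $\delta^2\kappa^2/m$.

Choose $C_2$ so that $\kappa^2/m\le c_2\xi^2/2$. By Pythagoras, every element of $\nabla\mathcal U_\kappa$ then has squared error at least $c_2\delta^2\xi^2/2$ at these times. Integration in $t$ gives a risk of at least $c\delta^2\asymp G^{-2s}$. ∎

## Appendix C Proofs for the matching construction

*Proof of Lemma 4.3.* The case $\lambda=0$ is trivial, so assume $\lambda>0$. Since $U_1$ is even, it suffices to consider $x\ge0$. Put $x_0=\zeta(2\kappa)$, so that $U_1'(x_0)=2\kappa$. The substitution $x=\zeta(k)$ and the regularity of $\omega$ give
$$U_1(x_0)=\gamma\int_0^{2\kappa}kh(k)\,dk\le C\gamma\omega(\kappa),\qquad\kappa^2\int_{x_0}^\infty\frac{dx}{U_1'}=\gamma\kappa^2\int_{2\kappa}^\infty\frac{h(k)}k\,dk\le C\gamma\omega(\kappa),\tag{C.1}$$
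where $C$ does not depend on $\gamma$.

*The interval $[0,x_0]$.* The function $F=\phi'^2+\lambda\phi^2$ satisfies $F'=2U_1'\phi'^2$. It is therefore minimal at zero, so $F(0)\le\int F\,d\pi=2\lambda$. For $x\ge0$ we also have $F'\le2U_1'F$. Hence
$$|\phi(x)|\le\sqrt2\,e^{U_1(x)}.$$

*The interval $[x_0,\infty)$.* Let $y=2\kappa^2/U_1'$ and $w(x)=\exp\int_{x_0}^xy$. By (C.1), $1\le w\le e^{C\gamma\omega(\kappa)}$. Since $0<y\le\kappa$ and $y'\le0$,
$$(\mathscr L+\lambda)w=(y'+y^2-2\kappa^2+\lambda)\,w\le0.$$
The quotient $z=\phi/w$ satisfies
$$(w^2e^{-U_1}z')'=-e^{-U_1}\,wz\,(\mathscr L+\lambda)w.$$
The right side is nonnegative wherever $z\ge0$.

Suppose that $zz'>0$ at some point. After replacing $\phi$ by $-\phi$ if necessary, both factors are positive there. They then remain positive to the right of that point, where $w^2e^{-U_1}z'\ge c>0$. Since $w$ is bounded and increasing, we get $\phi'\ge wz'\ge c'e^{U_1}$. This contradicts $\phi'\in L^2(\pi)$.

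Thus $z^2$ is nonincreasing, and $|\phi|\le|\phi(x_0)|\sup w$ on $[x_0,\infty)$. Together with (C.1), this proves the bound on $\|\phi\|_\infty$.

*The derivative.* The right side of
$$(e^{-U_1}\phi')'=-\lambda e^{-U_1}\phi$$
is integrable, so $e^{-U_1}\phi'$ has a limit at infinity. That limit is zero because $\phi'\in L^2(\pi)$. Convexity and $U_1(0)=0$ give $U_1(x+u)\ge U_1(x)+U_1(u)$ for $x,u\ge0$. Therefore
$$|\phi'(x)|=\lambda e^{U_1(x)}\Big|\int_x^\infty\phi\,e^{-U_1}\Big|\le\kappa^2\|\phi\|_\infty\int_0^\infty e^{-U_1}.$$
This proves the second bound. ∎

*Proof of Theorem 4.1.* By (F5), the potential (4.2) is admissible and $N(\kappa)\le C\kappa^{2d}$. Choose the eigenbasis to consist of products of one-dimensional eigenfunctions. If such a product $\phi_j$ lies in $\mathcal U_\kappa$, each of its factors has eigenvalue at most $\kappa^2$. Lemma 4.3 then gives
$$\|\nabla\phi_j\|_\infty\le C\kappa^2e^{dC_0\gamma\omega(\kappa)}.$$
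Insert this into Lemma 2.1, using $\lambda_j\ge\lambda_1$ and $\|\nabla\phi_j\cdot\nabla f^\star_{t,\kappa}\|^2\le\|\nabla\phi_j\|_\infty^2\,\mathcal E(f^\star_{t,\kappa})$. Uniformly over $\rho_0\in\mathcal D(m,M)$, we obtain
$$W(\kappa;\rho_0)\le C\kappa^{2d+4}e^{2dC_0\gamma\omega(\kappa)}.$$
Take $\gamma=1/(4dC_0)$. Since $\omega(\kappa)\ge\omega(1)\kappa^a$, the factor $\kappa^{2d+4}$ is $O(e^{\omega(\kappa)/2})$, and (4.1) follows. ∎
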